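# ON THE CHOICE OF THE NUMBER OF TERMS IN HERMITE SERIES IDENTIFICATION OF HAMMERSTEIN SYSTEMS: A SHARP LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonlinearity of a Hammerstein system is recovered by the Hermite series regression estimate. The number of terms $N\le n$, common to all points, is computed from the $n$ observations. The error is measured in probability at almost every point, for a fixed system of unknown Hermite–Sobolev smoothness $r>1/2$. For a nondecreasing doubling function $\kappa$, the rate
$$n^{-r/(2r+1)}\,\kappa(\log\log n)^{r/(2r+1)^2}$$
can be attained for all $r$ in an interval if and only if $\int^\infty dt/\kappa(t)<\infty$. The lower bound covers every selection rule and already holds for Gaussian input and noise and known dynamics. The upper bound assumes independent inputs and noise, finite variances, stable dynamics and one boundedness condition. If $r$ is known to be an integer, there is no loss. An explicit example shows that hold-out cross-validation on an interval can miss even the rate $(\log n/n)^{r/(2r+1)}$ at almost every point of that interval.

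**Keywords:** Hammerstein system identification, Hermite series, lower bounds, adaptation, cross-validation

## 1. INTRODUCTION

A Hammerstein system is a memoryless nonlinearity followed by a linear filter. With independent inputs, the regression of the output on the current input is an affine function of the nonlinearity, so nonparametric regression methods apply. Hermite series regression estimates were studied by Greblicki and Pawlak (1985), and orthogonal series were applied to Hammerstein systems by Greblicki (1989). The subject is surveyed in (Greblicki and Pawlak, 2008).

Krzyżak, Sąsiadek and Kégl, cited below as KSK, consider the ratio of two Hermite series with $N$ terms. For integer smoothness $r$ and $N=n^{2/(2r+1)}$ they state the rate $n^{-(2r-1)/(4r+2)}$, in probability at almost every point. Their choice of $N$ requires $r$. They leave its data-dependent selection open and suggest cross-validation and the bootstrap.

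Unknown smoothness is well understood for two other criteria. For the integrated error, the classical rate $n^{-r/(2r+1)}$ of Stone (1982) can be kept. For data-dependent Hermite density estimates see Hall (1987) and Belomestny et al. (2019). For the worst-case mean square error at a prescribed point, a power of $\log n$ is lost. This was shown by Lepski (1990) and Brown and Low (1996); see also (Butucea, 2000) and (Shihab and Habib, 2026). Closest to our subject is the work of Cai et al. (2007), who show that optimality in the integrated error can force a logarithmic loss at a prescribed point.

In these pointwise lower bounds the unfavourable function changes with $n$ and with the point. They do not describe one fixed system at almost every point. For a fixed function, minimax rates can even be beaten (Brown et al., 1997), and the individual lower bounds of Antos et al. (2000) stay slightly below the minimax rate.

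In the present paper we determine how far the choice of $N$ can improve the KSK result in its own mode of convergence. For every selection rule we construct one system on which the error exceeds the order
$$n^{-r/(2r+1)}(\log\log n)^{r/(2r+1)^2}$$
at almost every point. We give a rule that matches this bound in the sense of an integral test. We also show that minimizing the integrated error can cost a power of $\log n$. We know of no earlier result with this exponent or this test.

Two classical devices are used. The examples are built by a gliding hump argument, with short intervals sweeping repeatedly over the domain. The selection rule estimates quadratic functionals from a split sample, as in (Bickel and Ritov, 1988).

## 2. HAMMERSTEIN SYSTEM

The system is described by
$$W_t=\phi(X_t)+\xi_t,\qquad Y_t=\sum_{j\ge0}k_jW_{t-j},\qquad t=0,\pm1,\dots$$
The inputs $X_t$ are i.i.d. with density $f$. The $\xi_t$ are i.i.d., independent of the inputs, with zero mean and finite variance. We assume $E\phi^2(X_0)<\infty$ and $\sum|k_j|<\infty$, and normalize $k_0=1$. Then
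$$m(x)=E\{Y_t\mid X_t=x\}=\phi(x)+E\phi(X_0)\sum_{j\ge1}k_j .$$
We estimate $m$ from $(X_1,Y_1),\dots,(X_n,Y_n)$. Let $g=mf$. For the upper bounds we add a condition not made by KSK:
$$v=(1+m^2)f\quad\text{is bounded.}\tag{1}$$

The lower bounds are proved in the following special case.

**(G)** The input is standard normal, the noise is normal with positive variance, $\sum k_jz^j\ne0$ for $|z|=1$, and $|\phi|\le1$.

The filter $k_j=e^{-j}$ simulated by KSK is allowed. Under (G), the filter and the noise variance are fixed and may be known. We write $P_\phi$ for the law of the observations.

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions and $\|\cdot\|$ the $L_2(\mathbb R)$ norm. The space $H^r$ consists of the functions with
$$\|u\|_r^2=\sum_i(1+i)^r\langle u,h_i\rangle^2<\infty .$$
The system has *smoothness $r$* if $f,g\in H^r$. Since $(x-d/dx)h_i=\sqrt{2(i+1)}\,h_{i+1}$, for integer $r$ this is the KSK condition $(x-d/dx)^rf,\ (x-d/dx)^rg\in L_2$. Under (G), $f$ is a multiple of $h_0$, so smoothness $r$ means $\phi f\in H^r$.

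## 3. IDENTIFICATION ALGORITHMS AND CONVERGENCE

Let $D_N(x,y)=\sum_{i<N}h_i(x)h_i(y)$. The Hermite series estimate is
$$m_{n,N}=\frac{\hat g_N}{\hat f_N},\qquad \hat g_N(x)=\frac1n\sum_{t=1}^nY_tD_N(x,X_t),\qquad \hat f_N(x)=\frac1n\sum_{t=1}^nD_N(x,X_t),$$
with value $0$ where $\hat f_N=0$. A *rule* is any sequence of measurable functions $\hat N=\hat N_n$ of the observations with $1\le\hat N\le n$. This range contains that of KSK, who require $N/n\to0$. A rule *attains* the rate $\psi_n$ at $x$ if $m_{n,\hat N}(x)-m(x)=O_P(\psi_n)$. Otherwise it *misses* that rate.

A *gauge* is a nondecreasing function $\kappa:[1,\infty)\to[1,\infty)$ with $\kappa(2t)\le C_\kappa\kappa(t)$ for some constant $C_\kappa$. A gauge grows at most polynomially. For $n\ge16$ put
$$\psi_n(r)=n^{-r/(2r+1)}\kappa(\log\log n)^{r/(2r+1)^2}.$$
This quantity decreases in $r$ for $r\ge1/2$.

**Theorem 1.** Let $\kappa$ be a gauge with $\int_1^\infty dt/\kappa(t)=\infty$, and let $1/2<r_-<r_+$. Fix the input, noise and filter as in (G). For every rule there are $r\in(r_-,r_+)$ and a continuous $\phi$ with $|\phi|\le1$ such that the system has smoothness $r$ and the rule misses the rate $\psi_n(r)$ at almost every $x\in\mathbb R$.

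We now define the matching rule. Let $\nu=\lfloor\log_2n\rfloor$, $B_0=\{0\}$, and $B_l=\{i:4^{l-1}\le i<4^l\}$ for $l\ge1$. Split the first $2^\nu$ observations into two consecutive halves. Let $c_i',c_i''\in\mathbb R^2$ be the averages of $(1,Y_t)h_i(X_t)$ over these halves, and put
$$\hat e_l=\sum_{i\in B_l}c_i'\cdot c_i'',\qquad \tau_l=3\nu^22^{l/2-\nu}.$$
Call $s\in[1/2,\sqrt\nu]$ *admissible* if
$$\sum_{\sqrt\nu/3\le l\le\nu/2}4^{ls}(\hat e_l-\tau_l)_+\le1.\tag{2}$$
Let $\hat s$ be the largest admissible number, or $1$ if there is none. Define $J_\nu(s)$ and the rule by
$$2^{J_\nu(s)}=2^\nu\psi_{2^\nu}(s)^2,\qquad \hat N=\min\{n,\,4^{\lceil J_\nu(\hat s)\rceil}\}.\tag{3}$$

**Theorem 2.** Let the system satisfy (1) and have smoothness $r>1/2$.

(a) If $\kappa$ is a gauge with $\int_1^\infty dt/\kappa(t)<\infty$, rule (3) attains the rate $\psi_n(r)$ at almost every $x$ with $f(x)>0$.

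(b) If $r$ is an integer, rule (3) with $\kappa\equiv1$ and $\hat s$ restricted to integers attains the rate $n^{-r/(2r+1)}$ at almost every such $x$.

*Remark 1.* Thus $\kappa(t)=t\log(et)$ is impossible, even if $r$ is known to lie in an arbitrarily short interval. The gauge $\kappa(t)=t\log^2(et)$ is attained for all $r>1/2$ by one rule. Part (b) improves the exponent of KSK without using the value of $r$.

The usual aim of cross-validation is to minimize an integrated error such as
$$L_n(N)=\int_0^1(m_{n,N}-m)^2dx.$$
Let $n'=\lfloor n/2\rfloor$. The *hold-out rule* is the smallest minimizer over $N\le n'$ of
$$\sum_{t=n'+1}^n(Y_t-m_{n',N}(X_t))^2\,1\{0\le X_t\le1\}.$$

**Theorem 3.** Fix the input, noise and filter as in (G). For every $r>1/2$ there is a system of smoothness $r$, with $|\phi|\le1$, on which the following rules miss the rate $(\log n/n)^{r/(2r+1)}$ at almost every $x\in[0,1]$:

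(a) every rule with $L_n(\hat N)=O_P(\min_{N\le n}L_n(N))$;

(b) the hold-out rule.

*Remark 2.* Part (a) includes the exact minimizer of $L_n$. Theorem 2 applies to the same system and gives a better rate there.

## 4. AUXILIARY RESULTS

The letters $c,C$ denote positive constants, and $|A|$ is the Lebesgue measure of a set $A$.

We use standard formulas for Hermite functions (Szegő, 1975). Mehler's formula gives $\sum_it^ih_i(x)^2\le(\pi(1-t^2))^{-1/2}$ for $0<t<1$. Taking $t=1-1/(2N)$ we get
$$\sup_xD_N(x,x)\le C\sqrt N.\tag{4}$$
Next, $h_i'=\sqrt{i/2}\,h_{i-1}-\sqrt{(i+1)/2}\,h_{i+1}$. With (4), this gives for $u$ in the span of $h_0,\dots,h_{N-1}$ and all $q\ge0$
$$\|u^{(q)}\|_\infty\le C(N+q)^{1/4}(2N+2q)^{q/2}\|u\|.\tag{5}$$
In particular, $D_N$ is $CN$-Lipschitz in each variable.

Uniformly on a compact interval $I$,
$$i^{1/4}h_i(x)=2^{1/4}\pi^{-1/2}\cos(\sqrt{2i+1}\,x-i\pi/2)+o(1).$$
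Adding consecutive squares yields $D_N(x,x)\ge c\sqrt N$ on $I$. The Christoffel–Darboux formula reads
$$(x-y)D_N(x,y)=\sqrt{N/2}\,\{h_N(x)h_{N-1}(y)-h_{N-1}(x)h_N(y)\}.$$
Hence, for $x,y\in I$,
$$|D_N(x,y)|\le\frac C{|x-y|},\qquad D_N(x,y)\ge c\sqrt N\ \text{ if }|x-y|\le\frac{c_1}{\sqrt N}.\tag{6}$$

Put $G=(f,g)$ and $U_t=(1,Y_t)$. Let $\mathcal F_t$ be generated by all noise variables and by the inputs up to time $t$. Then $Y_t=m(X_t)+\eta_t$, where
$$\eta_t=\xi_t+\sum_{j\ge1}k_j(W_{t-j}-EW_0)$$
is $\mathcal F_{t-1}$-measurable. By Minkowski's inequality, an average of $n$ consecutive $\eta_t$ has second moment at most $C/n$.

**Lemma 1.** Let $u=(u_1,u_2)$ be an $\mathcal F_{t_0}$-measurable random function with $\int|u|^2v\le1$. Then
$$E\Big(\frac1n\sum_{t=t_0+1}^{t_0+n}U_t\cdot u(X_t)-\int G\cdot u\Big)^2\le\frac Cn.$$

*Proof.* The centered summand equals
$$\Big[(u_1+mu_2)(X_t)-\int G\cdot u\Big]+\eta_t\Big[u_2(X_t)-\int u_2f\Big]+\eta_t\int u_2f .$$
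The first two terms are martingale differences with second moments at most $1$ and $E\eta_0^2$. In the third, $|\int u_2f|\le1$. ∎

Let $G_l$ be the projection of $G$ on the $h_i$ with $i\in B_l$. Let $G_l+Z_l$ be its empirical version from $n$ consecutive observations. Under (1), Lemma 1 and (4) give
$$\sup_xE|Z_l(x)|^2\le C2^l/n,\qquad E\|Z_l\|^2\le C2^l/n.\tag{7}$$
The first bound uses the boundedness of $v$, and the second its integrability.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $\chi_A$ be its affine rescaling to an interval $A$.

**Lemma 2.** Let $A_j$ be subintervals of a compact interval $I$, of lengths $p_j$. Let $\delta_j(x)=a_j\chi_{A_j}(x)\sin\omega_jx$, where $a_j>0$, $\omega_j\ge\max(1,1/p_j)$ and $\omega_{j+1}\ge2\omega_j$. Then
$$\|\delta_jf\|_s\le Ca_jp_j^{1/2}\omega_j^s\quad(s\ge0),\qquad \Big\|\sum_j\delta_jf\Big\|_s^2\le C\sum_ja_j^2p_j\omega_j^{2s}\quad(s\ge1/2),$$
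where $f$ is the standard normal density and $C$ depends only on $I$ and an upper bound for $s$.

*Proof.* For integer $s$ the first bound follows by applying $(x-d/dx)^s$. Hölder's inequality for the coefficients gives the other values of $s$. For $i<j$,
$$|\langle\delta_if,\delta_jf\rangle_s|\le\|\delta_if\|_{s+1/2}\|\delta_jf\|_{s-1/2}\le C2^{-(j-i)/2}(a_ip_i^{1/2}\omega_i^s)(a_jp_j^{1/2}\omega_j^s).$$
Summation gives the second bound. ∎

The next lemma bounds from below the error caused by too many terms and by too few. It holds for all $N$ at once, so it applies to every rule. Put $c_0=10^{-6}$.

**Lemma 3.** Assume (G) and fix a compact interval $I$. There are $c>0$, $n_0$ and events $\Omega_n$, with $P_\phi(\Omega_n)\to1$ uniformly in $\phi$, on which the following hold for $n\ge n_0$. The constants $c,n_0$ do not depend on $\phi$.

(a) $c\le\hat f_N\le1$ on $I$ for all $N\le n$.

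(b) For $\log^{10}n\le N\le n$, we have $|m_{n,N}-m|\ge cN^{1/4}n^{-1/2}$ on at least half of $I$.

(c) Let $1/n\le a\le1$ and $\omega>0$, and let $A\subset I$ be an interval with $|A|\ge\omega^{-1}\log^6n$. Suppose that on every subinterval of $A$ of length at most $\omega^{-1}\log^3n$, the function $w(x)=m(x)-a\sin\omega x$ is within $a/\log n$ of a polynomial of degree less than $\log^2n$. Then for $N\le\min(n,c_0\omega^2)$ we have $|m_{n,N}-m|\ge a/4$ on at least one seventh of $A$.

*Proof.* (a) Since $f$ is a multiple of $h_0$, we have $E\hat f_N=f$ for every $N$. By (4), both $|D_N(x,X_t)|$ and the variance of $D_N(x,X_t)$ are at most $C\sqrt n$. Bernstein's inequality bounds the probability of a fixed deviation at one point by $2e^{-c\sqrt n}$. A grid of $n^2$ points, the Lipschitz bound and a union over $N$ give (a).

We also include two further events in $\Omega_n$. The first is $\max_{1\le t\le n}|Y_t|\le n$. The second is that every subinterval of $I$ of length $y\ge n^{-2/3}$ contains at least $cny$ of the inputs $X_1,\dots,X_n$. Their probabilities tend to one by the Gaussian tail bound and by Chernoff's bound on a partition of $I$.

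(b) Condition on the whole input sequence, assuming the last event. The vector $(Y_1,\dots,Y_n)$ is then Gaussian, and its covariance matrix is at least $\sigma_0^2$ times the identity, where
$$\sigma_0^2=E\xi_0^2\,\min_{|z|=1}\Big|\sum k_jz^j\Big|^2>0.$$

Fix $N$ and let $q=\lceil\log^2n\rceil$. Take $q$ points $x_i\in I$ with spacing $|I|/q$. For each $i$ choose a set $T_i$ of $T=\lceil cn/\sqrt N\rceil$ times at which $X_t\in I$ and $|X_t-x_i|\le c_1/\sqrt N$. These sets are disjoint for large $n$, so the vectors $T^{-1/2}1_{T_i}$ are orthonormal. The covariance matrix of the values $(\hat g_N-m\hat f_N)(x_i)$ is therefore at least $MM^{\mathsf T}$, where
$$M_{ij}=\frac{\sigma_0}{n\sqrt T}\sum_{t\in T_j}D_N(x_i,X_t).$$
By (6), $M_{ii}\ge c\sqrt{TN}/n$ and $|M_{ij}|\le Cq\sqrt T/n$ for $i\ne j$. Since $q^2=o(\sqrt N)$, the least singular value of $M$ is at least $\lambda=cN^{1/4}n^{-1/2}$.

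The vector of values is thus distributed as $\lambda$ times a standard normal vector plus an independent vector. The number $Q$ of its coordinates in $[-\lambda/10,\lambda/10]$ is stochastically dominated by a binomial $(q,0.08)$ variable. Hence $Ee^Q\le e^{q/5}$.

Let $F$ be the fraction of $I$ on which $|\hat g_N-m\hat f_N|\le\lambda/10$. It is the average of $Q/q$ over the shifts of the grid. By Jensen's inequality $Ee^{qF}\le e^{q/5}$, so $P(F\ge1/2)\le e^{-0.3q}$. A union over $N\le n$ and (a) prove (b).

(c) Take a subinterval of $A$ of length $8\pi q/\omega$. By (4), $\|\hat f_N\|$ and $\|\hat g_N\|$ are at most $Cn^{5/4}$. For large $n$ the condition on $|A|$ implies $q\le c_0\omega^2$. By (5), on this subinterval $\hat f_N$ and $\hat g_N$ differ from their Taylor polynomials of degree $q-1$ by at most
$$Cn^2\big(8\pi e\sqrt{2N+2q}\,/\omega\big)^q\le Cn^2e^{-q}.$$
Consequently $\hat g_N-w\hat f_N$ is within $o(a)$ of a polynomial $p$ of degree less than $2q$.

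Call $x$ good if $|m_{n,N}(x)-m(x)|<a/4$. At a good point with $|\sin\omega x|\ge1/2$, the number $\hat g_N-w\hat f_N=(m_{n,N}-w)\hat f_N$ has the sign of $\sin\omega x$ and modulus at least $ca/4$. So $p(x)$ is nonzero and has that sign.

Consider a progression $x+i\pi/\omega$, $0\le i<8q$, in the subinterval, with $|\sin\omega x|\ge1/2$. Divide it into $4q$ consecutive pairs. A pair of good points encloses a sign change of $p$, so at least $2q$ of the $8q$ points are not good. Such progressions fill two thirds of the subinterval. Thus at least one sixth of the subinterval is not good. Disjoint subintervals of this length cover at least $6/7$ of $A$. ∎

**Lemma 4.** Under (G), the total variation distance between the laws of $n$ observations under $\phi$ and $\phi'$ is at most $C\sqrt n\|\phi-\phi'\|_\infty$. The two regression functions differ by at most $C\|\phi-\phi'\|_\infty$.

*Proof.* Given all inputs, the outputs are Gaussian with a common covariance matrix, which is at least $\sigma_0^2$ times the identity. The means differ by at most $\|\phi-\phi'\|_\infty\sum|k_j|$ in each coordinate. The second claim follows from the formula for $m$. ∎

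We shall use two facts from measure theory.

**(F1)** Suppose that, with probability at least $1/3$, the error is at least $z$ on at least one seventh of $A$. By Fubini's theorem, the average over $x\in A$ of the probability that the error at $x$ is at least $z$ is at least $1/21$. Hence this probability is at least $1/50$ on a set of measure at least $|A|/50$.

**(F2)** Suppose that every subinterval $I$ with rational endpoints of a given interval satisfies $|S_i\cap I|\ge|I|/200$ for infinitely many $i$. Then $|I\cap\limsup S_i|\ge|I|/200$ for all such $I$. By Lebesgue's density theorem, almost every point of the given interval lies in infinitely many $S_i$.

## 5. CONSTRUCTION OF THE EXAMPLES

We present the rule with a sequence of oscillations on short adjacent intervals. If it omits all of them, its bias is too large on a fixed fraction of the domain. If it uses enough terms to reproduce one of them, we stop and raise $r$ slightly. Its variance is then too large for the new smoothness.

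**Lemma 5.** Assume (G) and $\int_1^\infty dt/\kappa(t)=\infty$, and fix a rule. Let $r>1/2$, $\phi\in C_c^\infty$ with $\|\phi\|_\infty<1$, a compact interval $I$ and $\varepsilon>0$ be given. Then there are $r'\in[r,r+\varepsilon)$, $\phi'\in C_c^\infty$, a finite set $\mathcal N$ of integers exceeding $1/\varepsilon$, and $S\subset I$ with $|S|\ge|I|/200$, such that
$$\|\phi'\|_\infty<1,\qquad\|\phi'-\phi\|_\infty<\varepsilon,\qquad\|\phi'f\|_{r'}<\|\phi f\|_r+\varepsilon,$$
and for every $x\in S$ some $n\in\mathcal N$ satisfies
$$P_{\phi'}\{|m_{n,\hat N}(x)-m_{\phi'}(x)|\ge\psi_n(r')/\varepsilon\}\ge1/60.\tag{8}$$
Here $m_{\phi'}$ is the regression function corresponding to $\phi'$.

*Proof.* Let $b=\max(4,2C_\kappa)$. We shall choose, in this order, $\gamma$ small, $V$ large, $\theta$ small and $\omega_1$ large. The constants $c,C$ below do not depend on these four numbers. Put
$$\omega_{i+1}=\omega_i^b,\qquad\kappa_i=\kappa(\log\log\omega_i),\qquad p_i=\theta/\kappa_i,$$
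$$a_i=\gamma\omega_i^{-r},\qquad n_i=\lceil V\kappa_i^{1/(2r+1)}\omega_i^{2r+1}\rceil.$$
All limits below are taken as $\omega_1\to\infty$ and are uniform in $i$. For large $\omega_1$, $\kappa_i$ is at most a fixed power of $\log\log\omega_i$, and
$$\kappa_{i+1}\le C_\kappa\kappa_i,\qquad\kappa(\log\log n_i)\le C_\kappa\kappa_i,\qquad n_i\le\omega_i^{2r+2}.\tag{9}$$

The numbers $\log\log\omega_i$ form an arithmetic progression, so the hypothesis on $\kappa$ gives $\sum p_i=\infty$. Taking $\theta<\min(1,|I|/2)$, we can place adjacent intervals $A_1,\dots,A_{i^*}$ of lengths $p_i$ in $I$ so that they cover at least half of it. Define $\delta_i$ as in Lemma 2 and let $\phi_i=\phi+\sum_{j\le i}\delta_j$. Then $\|\phi_i-\phi\|_\infty\le a_1\to0$.

*Case 1: for some $i\le i^*$, $P_{\phi_i}\{\hat N_{n_i}>c_0\omega_i^2\}\ge1/2$.* Take $\phi'=\phi_i$ and $\mathcal N=\{n_i\}$, and define $r'$ by
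$$\omega_i^{2(r'-r)}=1/p_i.$$
Both $r'-r$ and $(r'-r)\log\kappa_i$ tend to zero. In particular $\|\phi f\|_{r'}\to\|\phi f\|_r$.

We have $y^z\le1+zy$ for $y\ge0$ and $0\le z\le1$. By (9), $p_j/p_i\le(b/2)^{i-j}$ for $j\le i$. Lemma 2 therefore gives
$$\|(\phi'-\phi)f\|_{r'}^2\le C\gamma^2\sum_{j\le i}p_j\,p_i^{-b^{j-i}}\le C\gamma^2\sum_{j\le i}\Big(p_j+b^{j-i}\frac{p_j}{p_i}\Big)\le C\gamma^2(|I|+2).$$
This is less than $\varepsilon^2/4$ for small $\gamma$.

By Lemma 3(b) and (F1), there is $S\subset I$ with $|S|\ge|I|/50$ at each point of which the error at time $n_i$ is at least $c(\omega_i/n_i)^{1/2}$ with probability at least $1/50$. Moreover,
$$\Big(\frac{\omega_i}{n_i}\Big)^{1/2}n_i^{r'/(2r'+1)}=\Big(\frac{\omega_i^{2r'+1}}{n_i}\Big)^{1/(4r'+2)}\ge\Big(\frac{\kappa_i^{2r/(2r+1)}}{2\theta V}\Big)^{1/(4r'+2)}.$$
The exponent of $\kappa_i$ on the right is $r'/(2r'+1)^2+O(r'-r)$. If $2\theta V\le1$, then by (9)
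$$(\omega_i/n_i)^{1/2}\ge c(2\theta V)^{-1/(4r+4)}\psi_{n_i}(r').$$
For any given $V$, a small $\theta$ yields (8).

*Case 2: there is no such $i$.* Take $r'=r$, $\phi'=\phi_{i^*}$ and $\mathcal N=\{n_1,\dots,n_{i^*}\}$. By Lemma 2, $\|(\phi'-\phi)f\|_r^2\le C\gamma^2|I|$, which is less than $\varepsilon^2$ for small $\gamma$.

Under $\phi_i$, on the middle half of $A_i$, the regression function equals $a_i\sin\omega_ix+\phi(x)$ plus a constant. Since $\phi$ is a fixed smooth function, its Taylor polynomials of degree $\lceil r\rceil$ satisfy the hypothesis of Lemma 3(c) for large $\omega_1$. By that lemma and (F1), there is $S_i\subset A_i$ with $|S_i|\ge p_i/100$ at each point of which the error at time $n_i$ is at least $a_i/4$ with $P_{\phi_i}$-probability at least $1/50$.

The later oscillations satisfy $\|\phi'-\phi_i\|_\infty\le\gamma\omega_i^{-4r}$. This is both $o(a_i)$ and $o(n_i^{-1/2})$. By Lemma 4, under $\phi'$ the error at each point of $S_i$ is at least $a_i/5$ with probability at least $1/60$. Finally, (9) gives
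$$a_i\ge c\gamma V^{r/(2r+1)}\psi_{n_i}(r).$$
For any given $\gamma$, a large $V$ yields (8) on $S=\bigcup S_i$, and $|S|\ge|I|/200$. ∎

*Proof of Theorem 1.* List the compact intervals with rational endpoints as $I_1,I_2,\dots$, each occurring infinitely often. Start with $\phi_0=0$ and $r_0\in(r_-,r_+)$. Apply Lemma 5 successively with $I_i$ and $\varepsilon_i$, obtaining $r_i,\phi_i,\mathcal N_i,S_i$.

Choose the $\varepsilon_i$ so that $\sum\varepsilon_i<\min(1,r_+-r_0)$. Then $r_i$ increases to some $r<r_+$, and $\phi_i$ converges uniformly to a continuous $\phi$ with $|\phi|\le1$. By Fatou's lemma for the coefficients, $\|\phi f\|_r\le\sum\varepsilon_i<\infty$.

Each $\mathcal N_i$ is finite. After step $i$ we may therefore require $\sum_{j>i}\varepsilon_j$ to be so small that, by Lemma 4, (8) persists for the limit in the form
$$P_\phi\{|m_{n,\hat N}(x)-m(x)|\ge\psi_n(r_i)/(2\varepsilon_i)\}\ge1/70.$$
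This holds for every $x\in S_i$ and some $n\in\mathcal N_i$. We have $\psi_n(r_i)\ge\psi_n(r)$ and $\varepsilon_i\to0$. So the rate $\psi_n(r)$ is missed at every point lying in infinitely many $S_i$. By (F2), this is almost every point. ∎

*Proof of Theorem 3.* For $j\ge j_0$, with $j_0$ large, put
$$\omega_j=2^j,\qquad p_j=\frac1{j\log j},\qquad a_j=\frac{2^{-jr}}{\log\log j}.$$
Place adjacent intervals $A_j$ of lengths $p_j$ in $[0,1]$ from left to right, returning to $0$ whenever the next one does not fit. There are infinitely many sweeps, since $\sum p_j=\infty$. Let $\phi=\sum\delta_j$. Then $|\phi|\le1$, and $\phi f\in H^r$ by Lemma 2.

If $i<j$ and $A_i,A_j$ have a common interior point, then $p_i+\dots+p_j\ge1/2$. For large $j_0$ this forces $i\le j/2$.

For large $j$ put
$$J=j-\lceil\log_2\log\log j\rceil,\qquad n=n_j=\lceil2^{J(2r+1)}j\log j\rceil.$$
Lemma 2 with $s=0$ and $s=r+1$ bounds the $L_2$ error of the expansion of $g$ with $4^J$ terms by
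$$C\sum_ia_ip_i^{1/2}\min\{1,2^{(i-J)(r+1)}\}\le C2^{-Jr}p_J^{1/2}\le C(2^J/n)^{1/2}.$$
By (7) and Lemma 3(a),
$$L_n(4^J)=O_P(2^J/n)=o_P(2^j/n).\tag{10}$$
By Lemma 3(b), on $\Omega_n$ we have $L_n(N)\ge c2^j/n$ whenever $c_04^j<N\le n$. Every rule in part (a) therefore satisfies
$$P\{\hat N_{n_j}>c_04^j\}\to0.\tag{11}$$

We next prove (11) for the hold-out rule. Let $\Delta_N=(m_{n',N}-m)1_{[0,1]}$ and $R(N)=\int\Delta_N^2f$. Since $r>1/2$, (4) shows that the partial sums of the expansion of $g$ are uniformly bounded. By (4) and (7),
$$\max_{N\le n'}\|\hat g_N-E\hat g_N\|_\infty\le Cn^{1/4}\|\hat g_{n'}-E\hat g_{n'}\|=O_P(1),$$
where the estimates use the first $n'$ observations. With Lemma 3(a), this gives $\max_N\|\Delta_N\|_\infty\le\log n$ with probability tending to one. Likewise $\max_{1\le t\le n}|\eta_t|\le\log n$, so we may replace $\eta_t$ by its truncation at $\pm\log n$.

Up to a term independent of $N$, the normalized hold-out criterion is the average over $t>n'$ of $\Delta_N^2(X_t)-2\eta_t\Delta_N(X_t)$. These summands are bounded by $C\log^2n$. Given $\mathcal F_{t-1}$, they have mean $R(N)-2\eta_t\int\Delta_Nf$ and variance at most $CR(N)\log^2n$.

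We use the inequality of Freedman (1975): a sum of martingale differences bounded by $B$, with total conditional variance at most $\Sigma$, exceeds $z$ in modulus with probability at most $2\exp\{-z^2/(2\Sigma+2Bz)\}$. Apply it conditionally on $\mathcal F_{n'}$ and take a union over $N$. Note also that $|\int\Delta_Nf|\le R(N)^{1/2}$ and that the average of the $\eta_t$ is $O_P(n^{-1/2})$. It follows that, with probability tending to one, the above average differs from $R(N)$ by at most $R(N)/2+Cn^{-1}\log^3n$ for all $N\le n'$. Hence
$$R(\hat N)\le3R(4^J)+Cn^{-1}\log^3n.$$
Since $R(N)$ is comparable to $L_{n'}(N)$, (10) and Lemma 3(b) for the sample size $n'$ give (11).

It remains to deduce the theorem from (11). On the middle half of $A_j$, the function $m-a_j\sin\omega_jx$ consists of a constant, terms $\delta_i$ with $i\ge2j$, and terms with $i\le j/2$. The terms with $i\ge2j$ sum to $O(4^{-jr})$. Fix an integer $d>2r$. The sum of the terms with $i\le j/2$ has $d$-th derivative $O(2^{jd/2})$. On intervals of length $2^{-j}\log^3n$ its Taylor remainder is therefore $O((2^{-j/2}\log^3n)^d)$. Both errors are $o(a_j/\log n)$, so Lemma 3(c) applies.

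By (11) and (F1), at each point of a subset of $A_j$ of measure at least $p_j/100$, the error at time $n_j$ is at least $a_j/4$ with probability at least $1/50$. Moreover,
$$a_j\Big(\frac{n_j}{\log n_j}\Big)^{r/(2r+1)}\ge c\,\frac{(\log j)^{r/(2r+1)}}{(\log\log j)^{r+1}}\to\infty.$$
Applying (F2) to the unions of these subsets over the successive sweeps completes the proof. ∎

## 6. CONVERGENCE OF THE SELECTION RULE

Put $e_l=\|G_l\|^2$. Smoothness $r$ means $\sum4^{lr}e_l<\infty$. Hence $\sum4^{lr}|G_l(x)|^2$ is finite almost everywhere, and for almost every $x$
$$|G_l(x)|\le C_x2^{-lr}\ \text{ for all }l,\qquad G(x)=\sum_lG_l(x).\tag{12}$$

**Lemma 6.** Under (1), with probability tending to one,
$$|\hat e_l-e_l|\le e_l/2+\tau_l\qquad\text{for all }l\le\nu/2.$$

*Proof.* Let $Z_l',Z_l''$ be the errors of the block estimates from the two halves. Then
$$\hat e_l-e_l=\langle Z_l',G_l\rangle+\langle G_l+Z_l',Z_l''\rangle.$$
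Apply Lemma 1 to $G_l$ and to $G_l+Z_l'$, suitably normalized, and use (7). By Chebyshev's inequality, each of the bounds
$$|\langle Z_l',G_l\rangle|\le\nu2^{-\nu/2}\|G_l\|,\qquad|\langle G_l+Z_l',Z_l''\rangle|\le\nu2^{-\nu/2}\|G_l+Z_l'\|,\qquad\|Z_l'\|\le\nu2^{(l-\nu)/2}$$
fails with probability $O(\nu^{-2})$. Together they give
$$|\hat e_l-e_l|\le2\nu2^{-\nu/2}e_l^{1/2}+\nu^22^{l/2-\nu}\le e_l/2+\tau_l.$$
Take a union over $l$. ∎

*Proof of Theorem 2.* We consider only large $\nu$ and work on the event of Lemma 6. There
$$\tfrac12(e_l-4\tau_l)_+\le(\hat e_l-\tau_l)_+\le\tfrac32e_l.\tag{13}$$
The tails of $\sum4^{lr}e_l$ tend to zero, so $r$ is admissible and $\hat s\ge r$. Since $r>1/2$, we have $\hat N=4^{\lceil J_\nu(\hat s)\rceil}$.

Write $\rho_\nu=\psi_{2^\nu}(r)$, which is comparable to $\psi_n(r)$. By (7), the stochastic error of $(\hat f_{\hat N},\hat g_{\hat N})$ at $x$ is at most
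$$\sum_{l\le\lceil J_\nu(r)\rceil}|Z_l(x)|=O_P(\rho_\nu).$$
It suffices to bound the sum of the omitted $|G_l(x)|$ by $C_x\rho_\nu$ for almost every $x$. The rate then passes to the ratio wherever $f(x)>0$. Put $\beta=1/(2r+1)$.

(a) Let $s_\nu$ be the largest $s\le\sqrt\nu$ for which
$$\sum_{\sqrt\nu/3\le l\le\nu/2}4^{ls}(e_l-4\tau_l)_+\le2.\tag{14}$$
This number is not random, and (13) gives $r\le\hat s\le s_\nu$. Thus every omitted block has $l>J_\nu(s_\nu)$. Put
$$K_\nu=\log_2\kappa(\log\log2^\nu),\qquad l_\nu=\beta\nu-\beta^2K_\nu,$$
so that $\rho_\nu=2^{-rl_\nu}$. By (12), the blocks with $l\ge l_\nu$ contribute at most $C_x\rho_\nu$.

Call $(\nu,l)$ *critical* if $J_\nu(s_\nu)<l<l_\nu$, and call $d=\lceil l_\nu-l\rceil$ its depth. We claim that
$$\sum_{(\nu,l)\ \mathrm{critical}}2^{d/4}\,e_l/\rho_\nu^2<\infty.\tag{15}$$
By monotone convergence, (15) implies that for almost every $x$ we have $|G_l(x)|\le C_x2^{-d/8}\rho_\nu$ for all critical pairs. For a given $\nu$ there is at most one $l$ of each depth. So (15) completes the proof of (a).

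To prove the claim, put $\alpha=1/(2s_\nu+1)\le\beta$ and $J=J_\nu(s_\nu)=\alpha\nu+\alpha(1-\alpha)K_\nu$. Note that $J\ge\sqrt\nu/3$. Direct substitution gives
$$2(s_\nu-r)J=(2r+1)(l_\nu-J)+(1+\beta-\alpha)K_\nu.$$
If $(\nu,l)$ is critical of depth $d$, it follows that
$$4^{l'(s_\nu-r)}\ge2^{K_\nu+(2r+1)(d-1)}\qquad\text{for all }l'\ge l.\tag{16}$$

Choose $\zeta\in(1,1+\beta/2]$ with $\beta\zeta<1/2$. Group the critical pairs by their depth $d$ and by the integer $i$ with $\zeta^i\le\nu<\zeta^{i+1}$. In a nonempty group, let $(\nu^*,l^*)$ be a pair with the smallest $l$. Every $l$ in the group satisfies
$$l^*\le l\le\beta\zeta\nu^*-d+1\le\nu^*/2.$$
So the single inequality (14) at $\nu^*$ controls all blocks in the group. By (14), (16) and the definition of $\tau_l$, the sum of $4^{lr}e_l$ over this range of $l$ is at most
$$C2^{-K_{\nu^*}-(2r+1)d}+C(\nu^*)^22^{(2r+1/2)(\beta\zeta\nu^*-d)-\nu^*}\le C2^{-K_{\nu^*}-(2r+1/2)d}.$$
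Here we used $(2r+1/2)\beta\zeta\le1-\beta^2/4$ and $K_\nu=o(\nu)$.

Within a group $K_\nu$ varies by $O(1)$, so each $l$ occurs in a bounded number of its pairs. Also $e_l/\rho_\nu^2\le4^{rd}4^{lr}e_l$. The group therefore contributes to (15) at most
$$C2^{-d/4}/\kappa(i\log\zeta+\log\log2).$$
This is summable over $d\ge1$ and over all large $i$, because $\int_1^\infty dt/\kappa(t)<\infty$. The claim is proved.

(b) Now $\rho_\nu^2=2^{-(1-\beta)\nu}$. The blocks with $l\ge\beta\nu$ are handled by (12). An omitted block with $l<\beta\nu$ requires $\hat s\ge r+1$, and satisfies $l>\nu/(2\hat s+1)$. By (2) and (13),
$$e_l\le2\cdot4^{-l\hat s}+4\tau_l\le2^{1-\nu(2r+2)/(2r+3)}+12\nu^22^{\beta\nu/2-\nu}\le2^{-c\nu}\rho_\nu^2$$
for some $c=c(r)>0$. Let $b_\nu(x)$ be the sum of $|G_l(x)|$ over all $l<\beta\nu$ with $e_l\le2^{-c\nu}\rho_\nu^2$. This function is not random, and $\sum_\nu\|b_\nu\|^2/\rho_\nu^2<\infty$. Hence $b_\nu(x)=o(\rho_\nu)$ almost everywhere. ∎

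## 7. COMMENTS AND CONCLUSIONS

We have determined the cost of selecting the number of Hermite terms from the data, when the error is measured in probability at almost every point. Under the assumptions of Section 2, unknown integer smoothness costs nothing. Unknown real smoothness $r>1/2$ costs the factor $\kappa(\log\log n)^{r/(2r+1)^2}$, and the attainable gauges are exactly those with $1/\kappa$ integrable. Minimizing the integrated error can cost more than $(\log n)^{r/(2r+1)}$.

The proofs explain the iterated logarithm. The data reveal the energy of blocks up to a constant multiple of the index at which the series is truncated. A well-designed rule can therefore be misled only once in each geometric range of block indices, and there are about $\log\log n$ such ranges. A rule that minimizes the integrated error can be misled in each of about $\log n$ blocks.

The lower bounds concern the Hermite ratio estimate with one number of terms $N\le n$. They make no claim about other estimates or about a number of terms that depends on $x$. We have not determined whether condition (1) can be removed from Theorem 2.

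## REFERENCES

Antos, A., L. Györfi and M. Kohler (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**, 91–100.

Belomestny, D., F. Comte and V. Genon-Catalot (2019). Sobolev–Hermite versus Sobolev nonparametric density estimation on $\mathbb R$. *Ann. Inst. Statist. Math.* **71**, 29–62.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Brown, L. D., M. G. Low and L. H. Zhao (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607–2625.

Butucea, C. (2000). The adaptive rate of convergence in a problem of pointwise density estimation. *Statist. Probab. Lett.* **47**, 85–90.

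Cai, T. T., M. G. Low and L. H. Zhao (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13**, 1–19.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

Greblicki, W. (1989). Non-parametric orthogonal series identification of Hammerstein systems. *Int. J. Syst. Science* **20**, 2355–2367.

Greblicki, W. and M. Pawlak (1985). Fourier and Hermite series estimates of regression functions. *Ann. Inst. Statist. Math.* **37**, 443–454.

Greblicki, W. and M. Pawlak (2008). *Nonparametric System Identification.* Cambridge University Press. Cambridge.

Hall, P. (1987). Cross-validation and the smoothing of orthogonal series density estimators. *J. Multivariate Anal.* **21**, 189–206.

Krzyżak, A., J. Z. Sąsiadek and B. Kégl (KSK). On the Hermite series approach to nonparametric identification of Hammerstein systems.

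Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Shihab, I. F. and A. B. Habib (2026). The cost of adaptivity: matching lower bounds across learning problems. arXiv:2608.08826.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Szegő, G. (1975). *Orthogonal Polynomials.* 4th ed. American Mathematical Society. Providence.
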